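# Approximating max–min weighted T-joins within 2/3 + Ω(1/log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max–min weighted T-join problem asks for an even set T of vertices of a nonnegatively weighted graph whose cheapest T-join is as expensive as possible. Iwata and Ravi gave a 2/3-approximation, and under the Unique Games Conjecture every larger constant ratio is NP-hard to achieve. We give a randomized polynomial-time algorithm with ratio 2/3 + Ω(1/log n) on all connected n-vertex graphs. We show that two nearly optimal cut packings that are far apart yield a solution better than 2/3 of the cut packing bound, and we find such packings by semidefinite programming.

*Keywords:* T-joins, max–min optimization, cut packing, semidefinite programming

## 1. Introduction

Let G = (V,E) be a connected graph with nonnegative edge weights. For an even set T ⊆ V, a *T-join* is an edge set whose odd-degree vertices are those of T. Write μ(T) for the least weight of a T-join. The *max–min weighted T-join* problem is to find a set attaining OPT = max_T μ(T).

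Frank [5] solved the problem for unit weights. For general weights, Iwata and Ravi [7] bounded OPT by the value z of a maximum fractional cut packing and found a set with μ(T) ≥ 2z/3. Ahadi, Alimi, Alipour and Tayefeh [1] showed that every constant ratio above 2/3 is NP-hard under the Unique Games Conjecture, a proof of which has since been released [16]. This leaves room only for a gain that vanishes as n grows. Such a gain cannot come from a comparison with z alone, since OPT = 2z/3 on arbitrarily large graphs [7].

**Our results.** We obtain an inverse logarithmic gain for arbitrary weights.

**Theorem 1.1.** *There are an absolute constant c > 0 and a randomized polynomial-time algorithm with the following property. Given a connected graph on n ≥ 2 vertices with nonnegative rational weights, it returns an even set T that always satisfies μ(T) ≥ (2/3)OPT and, with probability at least 1 − 2⁻ⁿ, satisfies*

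$$\mu(T)\ge\Big(\frac23+\frac{c}{\log n}\Big)\mathrm{OPT}.$$

The main step is a stability result, Proposition 2.3, whose constant is independent of n and of the weights. Unless rounding beats 2z/3, every nearly optimal packing that we compute is close in ℓ₁ to one fixed optimal packing. If OPT is close to z, however, a distant packing exists, and a semidefinite program finds packings far enough apart to force a gain. We have not optimized constants. In Section 3 we note that a gain of larger order than 1/√(log n) would improve on Karakostas's ratio for vertex cover [10].

**Related work.** Alipour [2] gave a faster algorithm with a logarithmic approximation factor, and an exact algorithm for weights in {1,2}. The version with prescribed |T| is studied in [1,12]. To our knowledge, 2/3 was the best previous guarantee for the unrestricted problem.

Our random sets are a randomized form of the three sets in [7], and the same distribution appears in [1]. We use the thin trees of Klein and Olver [11]. The final Gaussian rounding follows an idea from quadratic programming [3,15].

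## 2. The approximation algorithm

We pass to the shortest-path metric d and identify vertices at distance zero. Then μ(T) is the minimum cost of a perfect matching on T. Instances with at most two points are trivial, so let n ≥ 3. All constants in O(·) are absolute.

### 2.1. The cut packing bound

A *cut* is a partition of V into two nonempty shores, and we name it by either shore S. The set of pairs it separates is δS. Two cuts *cross* if all four intersections of their shores are nonempty. A cut is *T-odd* if |S ∩ T| is odd.

For a vector y indexed by cuts, let ‖y‖ be its ℓ₁ norm and put

$$d_y(e)=\sum_{S:\,e\in\delta S}y_S .$$

Vectors are given by listing their nonzero entries, and f(X) denotes the sum of f over X. A *packing* is a vector y ≥ 0 with d_y ≤ d, and its *value* is ‖y‖.

By the theorem of Edmonds and Johnson [4], μ(T) is the largest value of a packing of T-odd cuts. Hence OPT is at most the largest value z of a packing. We scale d so that **z = 1**.

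The following form of uncrossing [6] is the familiar conversion of vertex potentials into moats (cf. [8]). We include a proof because we need its exact properties. Fix r ∈ V.

**Proposition 2.1.** *Given y ≥ 0, one can compute in polynomial time a vector y\* ≥ 0 with cross-free support such that:*

1. *‖y\*‖ ≥ ‖y‖ and d_{y\*} ≤ d_y;*
2. *d_{y\*}(rv) = d_y(rv) for all v ≠ r;*
3. *y\*_S ≥ y_S whenever S crosses no cut in the support of y.*

**Proof.** Use the shores avoiding r. For u,v ≠ r, possibly equal, let g(u,v) be the weight of the shores containing both. For λ > 0, form the graph on {v : g(v,v) ≥ λ} whose edges are the pairs with g(u,v) ≥ λ. Let y\*_S be the measure of the set of λ for which S is a component.

The components form a laminar family. Those containing v have total weight g(v,v), and those containing u and v have weight at least g(u,v). This gives (2) and d_{y\*} ≤ d_y.

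Let F be a maximum spanning tree on V∖{r} for g. Its edges with g ≥ λ form a spanning forest of the graph at level λ. Therefore

$$\|y^*\|=\sum_v g(v,v)-g(F)=\sum_S y_S\big(|S|-|F[S]|\big)\ge\|y\|,$$

where F[S] is the set of edges of F inside S.

For (3), let a be the weight of the proper supersets of S. Then S is a component for all λ in (a, a + y_S]. □

As in [7], we compute an optimal packing y⁰ with cross-free support. We also compute an optimal dual solution, scaled by two:

$$x\ge0,\qquad x(\delta S)\ge2\ \text{ for all cuts }S,\qquad \sum_e d(e)x_e=2 .$$

Complementary slackness gives x(δS) = 2 when y⁰_S > 0, and d_{y⁰}(e) = d(e) when x_e > 0.

Call S *narrow* if x(δS) < 3. Cuts within a constant factor of the minimum can be listed in polynomial time [13], so the narrow cuts can be listed. Every packing y satisfies

$$\sum_{S\text{ not narrow}}y_S\le\sum_S y_S\big(x(\delta S)-2\big)\le2(1-\|y\|).\tag{1}$$

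### 2.2. Rounding on a tree

A *cubic tree* τ has leaf set V, and its inner nodes have degree three. We identify its edges with the cuts they define. Every cross-free family is contained in a cubic tree. An inner node partitions V into three *sides*. Conversely, three shores of cuts of τ that partition V are the sides of an inner node.

For a vector t ≥ 0 on the inner nodes, let $\bar t_S$ be the sum of t over the inner ends of the edge S. Let P_e be the set of inner nodes on the path in τ joining the pair e. Then

$$\|\bar t\|=3\|t\|,\qquad d_{\bar t}(e)=2t(P_e).$$

We first strengthen the rounding of [7] by showing that it gains unless the packing is close to some $\bar t$. The perturbation in the proof is in the spirit of [9].

**Proposition 2.2.** *Given a packing y supported on a cubic tree, one can compute in polynomial time a vector t ≥ 0 with $\bar t\le y$ and an even set T with*

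$$\mu(T)\ge\tfrac23\|y\|+\tfrac2{15}\|y-\bar t\|.$$

**Proof.** Maximize ‖t‖ subject to t ≥ 0 and $\bar t\le y$. The dual gives m ≥ 0 on the tree edges with y·m = ‖t‖ and with sum at least 1 around each inner node.

Put m′ = 1/5 + 2m/5. Its sum around each inner node is at least 1. A set U of at least three inner nodes has at least |U| + 2 ≥ 5 outgoing edges, so m′ also has sum at least 1 on those edges.

Identify all the leaves and apply the Edmonds–Johnson theorem. It yields an edge set of odd degree at every inner node, with y-weight at most y·m′. The complementary edges have even degree at every inner node. They are therefore exactly the T-odd edges for the set T of leaves they cover. Thus

$$\mu(T)\ge\tfrac45\|y\|-\tfrac25\|t\|=\tfrac23\|y\|+\tfrac2{15}\big(\|y\|-3\|t\|\big).\qquad□$$

A cubic tree τ also defines a random even set. Choose a uniformly random proper edge colouring with colours 1, 2, 3. Call edges of colour 3 *even* and the others *odd*, and let T be the set of leaves on odd edges. The odd edges are precisely the T-odd ones.

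Each inner node has exactly one even edge, uniformly distributed among its three edges. Given the parity of an edge, the parities on its two sides are independent. In particular, given that an edge is odd, an edge k ≥ 1 steps along a path is odd with probability

$$\tfrac23+\tfrac13\big(-\tfrac12\big)^k\le\tfrac34 .\tag{2}$$

Let J be a minimum-cost perfect matching on this T, and put μ(τ) = E[d(J)].

Fix ε ∈ (0,1). A *candidate* is an even set or a cubic tree. It *succeeds* if its μ-value is at least (2 + ε)/3, and otherwise it *fails*. For a packing y, define

$$\beta(y)=1-\|y\|+\varepsilon .$$

If the set in Proposition 2.2 fails, then

$$\|y-\bar t\|\le5\beta(y).\tag{3}$$

Let t⁰ and T⁰ be obtained from y⁰ by that proposition, so that μ(T⁰) ≥ 2/3. The next three subsections prove the following stability result.

**Proposition 2.3.** *There is an absolute integer constant C₁ ≥ 1 with the following property. Given any packing y, one can compute in polynomial time a constant number of candidates, including T⁰, such that if they all fail, then*

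$$\|y-y^0\|\le C_1\beta(y).$$

### 2.3. Two packings on the same tree

**Proposition 2.4.** *Let t,t′ ≥ 0 be vectors on the inner nodes of a cubic tree τ that fails. If $\bar t$ and $\bar t'$ are packings with $\beta(\bar t),\beta(\bar t')\le\beta$, then ‖t − t′‖ = O(β).*

**Proof.** Put Δ = t − t′. Route the pairs of J along τ, and let n_s be the number of paths through the inner node s. Since s has odd edges, n_s ≥ 1. We have

$$\mathbb E\Big[\sum_{e\in J}\big(d(e)-2t(P_e)\big)+2\sum_s t_s(n_s-1)\Big]=\mu(\tau)-2\|t\|\le\beta,$$

and every summand is nonnegative. Averaging this with the same inequality for t′ gives

$$\mathbb E\Big[\sum_{e\in J}|\Delta(P_e)|+\sum_s|\Delta_s|(n_s-1)\Big]\le\beta.\tag{4}$$

Call a tree edge *sound* if the probability that it is both even and used by a path is at most 1/4000. An even edge that is used is used at least twice. By (4), the inner nodes incident with an unsound edge contribute at most 4000β to ‖Δ‖.

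Root τ at the leaf r. Deleting the even sound edges partitions the inner nodes into *regions*. Let U be the set of inner nodes s for which the first even sound edge above s exists and is used. If s ∈ U, then either one of the first 20 sound edges above s is even and used, or all 20 are odd. By (2),

$$\Pr[s\in U]\le 20/4000+(3/4)^{20}<1/100 .$$

For e ∈ J, every node of P_e outside the region of its highest node lies in U. Summing over the regions Z, we get

$$\sum_Z|\Delta(P_e\cap Z)|\le|\Delta(P_e)|+2\sum_{s\in P_e\cap U}|\Delta_s| .$$

Now sum over e ∈ J, using $\sum_{e\in J}\Delta(P_e\cap Z)=\sum_{s\in Z}n_s\Delta_s$. This gives

$$\sum_Z|\Delta(Z)|\le\sum_{e\in J}|\Delta(P_e)|+3\sum_s|\Delta_s|(n_s-1)+2\sum_{s\in U}|\Delta_s|,$$

and hence

$$\mathbb E\sum_Z|\Delta(Z)|\le3\beta+\|\Delta\|/50.\tag{5}$$

It remains to recover Δ from these region sums. For an edge S, let Z(S) consist of the inner nodes reachable downward from its lower end without passing an even sound edge. It is empty if that end is a leaf. Let a_S and b_S be the expectations of Δ(Z(S)) given that S is even and odd, respectively.

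When S is sound and even, Z(S) is a region or is empty, and different edges give different regions. Each edge is even with probability 1/3, so (5) yields

$$\Gamma:=\sum_{S\text{ sound}}|a_S|\le9\beta+3\|\Delta\|/50 .$$

Put c_S = b_S for sound S, and c_S = b_S − a_S otherwise. If S has lower end s and child edges A and B, conditioning on their parities gives

$$a_S=\Delta_s+b_A+b_B,\qquad b_S=a_S-\tfrac12(c_A+c_B).$$

Thus c_S = −(c_A + c_B)/2 for unsound S, with an additional term a_S for sound S. Every edge has at most one parent, so Σ|c_S| ≤ Γ + ½Σ|c_S|. Hence Σ|c_S| ≤ 2Γ.

If all three edges at s are sound, then Δ_s = a_S − c_A − c_B. Such nodes contribute at most 3Γ to ‖Δ‖. Altogether, ‖Δ‖ ≤ 4027β + 9‖Δ‖/50. □

### 2.4. Cuts that cross the tree

For a cubic tree τ with its random matching J, define the *excess* of an arbitrary cut by

$$\xi(S)=3\,\mathbb E|J\cap\delta S|-2 .$$

The excess is always at least −2, and it is nonnegative on the cuts of τ. For every y ≥ 0,

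$$y\cdot\xi=3\,\mathbb E[d_y(J)]-2\|y\|.\tag{6}$$

In particular, if τ fails and y is a packing, then y·ξ ≤ 2β(y).

We say that a cut *splits* a set if both its shores meet that set. The next proposition shows that splitting a side creates excess.

**Proposition 2.5.** *Let A, B, C be the sides of an inner node s of τ, and put ℓ_s = ξ(A) + ξ(B) + ξ(C). If ∅ ≠ Y ⊊ A and ∅ ≠ W ⊆ C, then*

$$\xi(Y\cup W)\ge\xi(W)+\tfrac14-\ell_s .$$

**Proof.** Let χ indicate that |T ∩ Y| is odd. We first show that

$$\mathbb E[\chi\mid A\text{ even}]\ge1/4.\tag{7}$$

For a tree edge with shore X ⊆ A, let p_X and q_X be the expectations of $(-1)^{|T\cap Y\cap X|}$ given that X is even and odd, respectively. If Y does not split X, then (p_X,q_X) = (1,±1). If X has children X₁ and X₂, with pairs (p₁,q₁) and (p₂,q₂), then

$$p_X=q_1q_2,\qquad q_X=\tfrac12(p_1q_2+q_1p_2).$$

We claim that whenever Y splits X, either (p_X,q_X) = (−1,0) or |p_X|,|q_X| ≤ 1/2. This follows by induction:

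- If neither child is split, the pair is (−1,0).
- If only X₁ is split, the pair is (±q₁, (q₁ ± p₁)/2).
- If both are split, use |q_i| ≤ 1/2 and |p_i| ≤ 1.

Hence p_A ≤ 1/2, which is (7).

Let N ≥ 1 count the pairs of J joining different sides of s, and let N′ ≤ N count those joining Y to W. Put

$$\Theta=|J\cap\delta(Y\cup W)|-|J\cap\delta W|+2N-2=|J\cap\delta Y|-2N'+2N-2 .$$

Then 3E[Θ] = ξ(Y ∪ W) − ξ(W) + ℓ_s, and Θ ≡ χ (mod 2).

If B is odd, then N′ ≤ N − 1, so Θ ≥ χ. In every case Θ ≥ −1, because N′ > 0 implies |J ∩ δY| ≥ 1. By parity, Θ ≥ −χ always. Conditioning on the even side gives

$$3\,\mathbb E[\Theta]\ge\mathbb E[\chi\mid A\text{ even}]+\mathbb E[\chi\mid C\text{ even}]-\mathbb E[\chi\mid B\text{ even}].$$

The last two expectations both equal E[χ | A odd], so (7) completes the proof. □

A *triangle* is an inner node s of the tree of y⁰ with t⁰_s > 0, regarded as a partition into three sides. Each side has x-cut value 2, so the x-weight between any two sides is 1. A cut *crosses* a set of triangles if it crosses a side of one of them.

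Suppose that a narrow cut S crosses a triangle. Each side A split by S contains pairs of δS of total x-weight

$$\tfrac12\big(x(\delta(A\cap S))+x(\delta(A\setminus S))-2\big)\ge1 .$$

Therefore some side B is not split. The shore of S avoiding B meets both other sides and is not their union, since otherwise S would cross no side. After naming those sides suitably, this shore is Y ∪ W as in Proposition 2.5.

Replacing S by W is called *peeling* S at the triangle. The cut W is again narrow. Indeed, the x-weight between Y and W is at most 1, so

$$x(\delta W)\le x(\delta S)-x(\delta Y)+2\le x(\delta S).$$

**Proposition 2.6.** *Given a packing y and Λ ≥ 1, one can compute in polynomial time a set 𝒜 of triangles and a cubic tree τ such that:*

1. *the triangles outside 𝒜 have t⁰-weight at most ‖y − y⁰‖/Λ;*
2. *if τ fails, the cuts crossing 𝒜 have y-weight O(Λβ(y)).*

**Proof.** Let y¹ be the restriction of y to the narrow cuts. By (1), β(y¹) ≤ 3β(y). Let 𝒜₀ be the set of all triangles, and put Λ_i = 200^{i−1}Λ.

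We perform nine rounds. In round i, choose 𝒜_i ⊆ 𝒜_{i−1} to minimize

$$\Lambda_i\,t^0(\mathcal A_{i-1}\setminus\mathcal A_i)+y^i(\text{cuts crossing }\mathcal A_i).\tag{8}$$

This is a weighted bipartite vertex cover problem.

Consider any family 𝒮 of cuts crossing 𝒜_i, and let ℬ be the set of triangles of 𝒜_i that they cross. Then Λ_i t⁰(ℬ) ≥ yⁱ(𝒮), since otherwise removing ℬ would decrease (8). By the max-flow min-cut theorem, we can distribute the weight of the cuts crossing 𝒜_i among triangles of 𝒜_i that they cross, with s receiving at most Λ_i t⁰_s. Peel each part at its triangle, and let yⁱ⁺¹ consist of the resulting weighted cuts. Cuts that do not cross 𝒜_i take no further part.

Set 𝒜 = 𝒜₁. Cuts crossing 𝒜₀ have y⁰-weight zero, so their y-weight is at most ‖y − y⁰‖. Comparing (8) with the choice 𝒜₁ = 𝒜₀ proves the first assertion.

Let K = ‖y²‖, which is the y¹-weight of the cuts crossing 𝒜. By (1), it remains to prove K = O(Λβ(y)).

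Splitting proportionally in each round divides y¹ into polynomially many *portions*, each with its own sequence of at most nine peelings. A portion is *good* if all its peelings are at triangles of 𝒜₉, and otherwise it is *bad*.

For j ≥ 2, minimality in (8) gives Λ_j t⁰(𝒜_{j−1}∖𝒜_j) ≤ ‖yʲ‖ ≤ K. The weight peeled in round i outside 𝒜₉ is therefore at most

$$\sum_{j>i}\Lambda_iK/\Lambda_j\le K/199 .$$

Thus the bad portions have total weight K′ ≤ 8K/199 ≤ K/18.

Let ŷ consist of the final cuts of the good portions peeled at most eight times, including those never peeled. None of these cuts crosses 𝒜₉. Put M = Λ₁ + … + Λ₉ = O(Λ). Apply Proposition 2.1 to My⁰ + ŷ, and let τ be a cubic tree containing the support of the result y\*.

Every side S of a triangle in 𝒜₉ has y\*_S ≥ My⁰_S > 0, so these triangles are inner nodes of τ. Use (6), the nonnegativity of ξ on τ, and $\bar t^0\le y^0$ to obtain

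$$(My^0+\hat y)\cdot\xi\ \ge\ y^*\cdot\xi\ \ge\ M\sum_{s\in\mathcal A_9}t^0_s\ell_s .\tag{9}$$

Apply Proposition 2.5 along every good portion. A portion peeled between one and eight times gains at least 1/4 over the excess of its final cut, apart from the terms ℓ_s. For a portion peeled nine times, we bound the final excess by −2, which leaves 9/4 − 2 = 1/4. For a bad portion we use ξ ≥ −2 directly. The total weight peeled at s is at most Mt⁰_s, and ℓ_s ≥ 0 on 𝒜₉. Hence

$$y^1\cdot\xi\ \ge\ \hat y\cdot\xi+\frac{K-K'}4-2K'-M\sum_{s\in\mathcal A_9}t^0_s\ell_s\ \ge\ \frac K8-M\,y^0\cdot\xi,$$

where the second inequality uses (9). If τ fails, then y¹·ξ ≤ 6β(y) and y⁰·ξ ≤ 2ε. Thus K = O(Λβ(y)). □

### 2.5. Proof of stability

We now prove Proposition 2.3. The candidates are T⁰ and the sets and cubic trees constructed below. Assume that they all fail.

*Cross-free packings.* Suppose that y has cross-free support, and write β = β(y) and D = ‖y − y⁰‖. Apply Proposition 2.6 with a constant Λ to be chosen. Let t be the restriction of t⁰ to 𝒜, and obtain y′ from y by deleting the cuts that cross 𝒜.

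The support of y′ and the sides of the triangles in 𝒜 form a cross-free family. Extend it to a cubic tree τ′, and apply Proposition 2.2 to y′ on τ′ to obtain t′. By (3) and Proposition 2.6,

$$\|y-\bar t'\|=O(\Lambda\beta),\qquad \|y^0-\bar t\|\le5\varepsilon+3D/\Lambda .$$

Both t and t′ are vectors on the inner nodes of τ′, so Proposition 2.4 gives

$$\|\bar t-\bar t'\|\le3\|t-t'\|=O(\Lambda\beta+D/\Lambda).$$

Hence D ≤ C₀(Λβ + D/Λ), where C₀ ≥ 1 does not depend on Λ. Taking Λ = 2C₀ gives D = O(β).

*Arbitrary packings.* While the support of y contains two crossing cuts S_i and S′_i, subtract the smaller of their weights, ν_i, from both. Let K = Σν_i. The remainder is cross-free and at distance 2K from the original y. The first case therefore gives ‖y − y⁰‖ = O(β(y) + K), and it suffices to show that K = O(β(y)).

Klein and Olver [11, Theorem 2.4] prove the following. Given a point x′ in the spanning tree polytope of a graph and a laminar family, one can find in polynomial time a spanning tree F with |F ∩ δS| ≤ 22x′(δS) for every member S of the family.

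Our x has weight at least k across every partition into k ≥ 2 parts, so it dominates a point of the spanning tree polytope of its support graph. We obtain a spanning tree F in that support with |F ∩ δS| ≤ 44 whenever y⁰_S > 0.

Every packing u satisfies d_u(F) ≤ d(F) = d_{y⁰}(F). Consequently,

$$\sum_S|u_S-y^0_S|\,|F\cap\delta S|\le2\sum_S(y^0_S-u_S)^+|F\cap\delta S|\le88\|u-y^0\|.\tag{10}$$

Use the shores avoiding r, and put X_i = S_i ∩ S′_i. A uniformly random subset of F meets each δX_i oddly with probability 1/2. By conditional expectations, we find a subset that does so for indices of total ν-weight at least K/2.

Orient this subset arbitrarily, and let φ(v) be the outdegree of v minus its indegree. Then |φ(S)| ≤ |F ∩ δS| for all S, and φ(X_i) is odd for the indices just found. Reversing the orientation if necessary, the set I = {i : φ(X_i) ≥ 1} has weight at least K/4.

Starting from the original y, move weight ν_i from S_i and S′_i to S_i∖S′_i and S′_i∖S_i, for every i ∈ I. This increases no load, so the result y^I is a packing of the same value. Let u and u′ be the uncrossings of y and y^I given by Proposition 2.1. Uncrossing preserves

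$$\sum_Sy_S\varphi(S)=\sum_{v\ne r}\varphi(v)\,d_y(rv).$$

By (10) and the cross-free case,

$$\frac K2\le2\sum_{i\in I}\nu_i\varphi(X_i)=\sum_S(u_S-u'_S)\varphi(S)\le88\big(\|u-y^0\|+\|u'-y^0\|\big)=O(\beta(y)).$$

This proves Proposition 2.3. □

### 2.6. Constructing the solution

To *test* a packing means to generate its candidates from Proposition 2.3. Set

$$\gamma=\lceil4\sqrt{\ln n}\,\rceil,\qquad\kappa=(500C_1\gamma)^{-2},\qquad\sigma=\sqrt\kappa/\gamma,\qquad\varepsilon=\kappa/C_1 .$$

Thus ε = Θ(1/log n). Let R_S be the least distance across S, and let

$$\mathcal F=\{S:y^0_S\ge\kappa R_S\}.$$

We first show that y⁰ has weight at most 4κ outside ℱ. Let k(λ) be the number of components of the graph of pairs at distance at most λ. Giving each component weight dλ/2 while k(λ) ≥ 2 produces a packing, so $\int_{k\ge2}k(\lambda)\,d\lambda\le2$.

A shore S with R_S > λ is a union of these components. A cross-free family has at most 2k(λ) such cuts, and it has none if k(λ) = 1. Integrating shows that the sum of R_S over the support of y⁰ is at most 4, which proves the claim.

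The algorithm has three steps.

**Step 1.** Among the packings of value at least 1 − 3ε supported on narrow cuts, find one with maximum weight outside ℱ. Test it.

**Step 2.** Find a vector m ≥ 0 and a positive semidefinite matrix Q, both indexed by ℱ, such that a centred Gaussian vector g with covariance Q satisfies

$$\begin{aligned}
\text{(SDP)}\qquad \operatorname{Var}g_S&\le R_Sm_S&&(S\in\mathcal F),\\
\operatorname{Var}d_g(e)&\le d(e)\big(d(e)-d_m(e)\big)&&(\text{all pairs }e),\\
\operatorname{Var}\textstyle\sum_Sg_S&\le1-\|m\|\le11\kappa,\\
\textstyle\sum_S\sqrt{Q_{SS}}&\ge1/8 .
\end{aligned}$$

Variances are linear in Q, and the last constraint is semidefinite representable. If a solution is found, sample g and form

$$y^\pm=\frac1{1+\kappa}\Big(\frac{y^0+m}2\pm\sigma g\Big).$$

Test both vectors if they are packings. Repeat the sampling O(n) times.

**Step 3.** Draw O(n/ε) random sets from every candidate tree. Compute μ for these sets and for all candidate sets, and return the best.

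**Proposition 2.7.** *Suppose that OPT ≥ 1 − ε and all candidates of Step 1 fail. Then (SDP) is feasible, and each sample in Step 2 produces a successful candidate with probability at least 1/7.*

**Proof.** Let T\* be an optimal set, and take a packing of T\*-odd cuts of value OPT. By (1), its restriction to the narrow cuts is feasible in Step 1.

The packing found in that step is within 4C₁ε = 4κ of y⁰, by Proposition 2.3. Its weight outside ℱ is therefore at most 8κ. It follows that the restriction b of the T\*-odd packing to ℱ satisfies

$$\|b\|\ge1-3\varepsilon-8\kappa\ge1-11\kappa .$$

Let a be the restriction of y⁰ to ℱ, so ‖a‖ ≥ 1 − 4κ. Every triangle has a side that is not T\*-odd, and b vanishes on that side. Since T⁰ fails, (3) gives

$$\|a-b\|\ge\|t^0\|-4\kappa\ge(1-5\varepsilon)/3-4\kappa\ge1/4 .$$

Take m = (a + b)/2 and Q = hhᵀ, where h = (a − b)/2. Both m + h and m − h are packings, so

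$$|h_S|\le m_S\le R_S,\qquad|d_h(e)|\le d(e)-d_m(e)\le d(e),\qquad\Big|\sum_Sh_S\Big|\le1-\|m\|\le11\kappa .$$

Together with ‖h‖ ≥ 1/8, these inequalities prove feasibility.

Now take any solution of (SDP). It bounds the variances of at most n² Gaussian variables. With probability at least 1 − 2n⁻⁶, each is within γ standard deviations of zero.

Write q = Σ√Q_SS. Then E‖g‖ = q√(2/π) and E‖g‖² ≤ q². The Paley–Zygmund inequality gives

$$\|g\|\ge\tfrac12\mathbb E\|g\|\ge1/21$$

with probability at least 1/(2π). Both events hold with probability at least 1/7.

Assume that they hold. Since σγ = √κ, the arithmetic–geometric mean inequality gives

$$\sigma|g_S|\le\frac{\kappa R_S+m_S}2\le\frac{y^0_S+m_S}2\quad(S\in\mathcal F),\qquad \sigma|d_g(e)|\le\frac{(1+\kappa)d(e)-d_m(e)}2 .$$

Also σ|Σg_S| ≤ √11·κ. The vectors (y⁰ + m)/2 ± σg are therefore nonnegative, have loads at most (1 + κ/2)d, and have value at least 1 − 9κ. Hence y⁺ and y⁻ are packings with β(y^±) ≤ 11κ.

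If all their candidates failed, Proposition 2.3 would give ‖y⁺ − y⁻‖ ≤ 22C₁κ. But

$$\|y^+-y^-\|=\frac{2\sigma\|g\|}{1+\kappa}\ge\frac\sigma{21}=\frac{500}{21}C_1\kappa>22C_1\kappa.\qquad□$$

Exact semidefinite programming is not needed. Divide m_S by R_S, Q_{SS′} by R_S R_{S′}, and the first two types of constraints by R_S² and d(e)². All variables and coefficients are then bounded by constants. Solving and sampling to a sufficiently small inverse polynomial error, and replacing negative coordinates by zero, changes values and relative loads by less than κ/100. The slack in the proof absorbs these changes.

**Proof of Theorem 1.1.** The algorithm runs in polynomial time. It considers T⁰, so its output has value at least 2/3 ≥ (2/3)OPT. If OPT < 1 − ε, this already gives ratio at least 2/3 + ε/6.

Otherwise, by Proposition 2.7 and repetition, some candidate succeeds with probability at least 1 − 2⁻ⁿ⁻¹. A successful set has value at least 2/3 + ε/3. The random set of a successful tree has at least this mean and never has value above 1. It thus has value at least 2/3 + ε/6 with probability at least ε/2, and Step 3 finds such a set with probability at least 1 − 2⁻ⁿ⁻¹.

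Since OPT ≤ 1 and ε = Θ(1/log n), the theorem follows. If vertices were identified at the start, we use the original n for the numbers of repetitions. □

## 3. A limitation and open problems

### 3.1. Relation to vertex cover

The reduction of Ahadi et al. also transfers lower-order terms.

**Proposition 3.1.** *Let ρ(n) ∈ (0,1/3] be nonincreasing. A polynomial-time (2/3 + ρ(n))-approximation for max–min weighted T-join gives a polynomial-time (2 − ρ(2n))-approximation for unweighted vertex cover, randomized if the former is.*

**Proof.** Write ρ = ρ(2n). By [14], it suffices to treat a graph H on N ≤ n vertices for which the all-½ vector is an optimal fractional vertex cover. Such a graph has a fractional perfect matching, and every vertex cover has size at least N/2. Replacing each vertex by two nonadjacent copies gives a graph with a perfect matching.

Assign distance 1 to the matching edges, 2 to the other edges and 3 to the nonedges. Let α be the independence number of H. By [1, Lemma 1 and its proof], this metric has OPT = N + α. Moreover, any even set T yields an independent set of size at least 2(μ(T) − N) in the doubled graph, and hence one of size at least μ(T) − N in H.

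If α ≥ (1 − ρ)N/2, the assumed algorithm finds

$$\mu(T)\ge(2/3+\rho)(3-\rho)N/2\ge(1+\rho)N .$$

We obtain a cover of size at most (1 − ρ)N, which has ratio at most 2 − 2ρ. Otherwise every cover has size at least (1 + ρ)N/2, and any cover has ratio at most 2/(1 + ρ) ≤ 2 − ρ. □

### 3.2. Open questions

Karakostas [10] approximates vertex cover within 2 − Θ(1/√(log n)). Can the gain in Theorem 1.1 be raised to the same order? Proposition 2.3 loses only a constant factor, so the logarithm comes entirely from the Gaussian rounding.

Can the algorithm be derandomized? Besides the Gaussian step, this would require finding deterministically, for a given cubic tree τ, a set whose value is close to μ(τ) or larger.
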